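# VOLUME-OPTIMAL CUT SELECTION FOR BENDERS DECOMPOSITION: THE EXACT APPROXIMATION THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given an incumbent value, a Benders cut leaves a set of master points that may still be optimal. Glomb, Liers and Rösel proposed to select cuts that make this solution candidate set small, and they computed cuts for which it is minimal with respect to inclusion. Such a cut can leave exponentially more points than the best one. We determine how closely the best one can be approached.

Let the master domain, or its relaxation, be a polytope, and let $v^*$ be the smallest fraction of its volume that a cut can leave. We give an explicit increasing function $\rho$ with the following properties. For fixed $\varepsilon>0$ and $v^*\le 1/2-\varepsilon$, a cut that leaves at most $(1+\varepsilon)\rho(v^*)$ can be found in randomized quasi-polynomial time. Improving on $\rho$ by a constant at any fixed value of $v^*$ is NP-hard. Above $1/2$, it is NP-hard to detect whether any noticeable fraction can be excluded. For $v^*\le 1/6$, including exponentially small values, a randomized polynomial-time algorithm leaves at most $(1+\varepsilon)(1+2v^*)v^*$. It rests on a sharp inequality for barycenters of sections of convex bodies.

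For the master domain $\{0,1\}^n$, the number of remaining points can be minimized within a factor of $2n+2$ in deterministic polynomial time, but within no constant factor unless P = NP.

**Keywords.** Benders Decomposition, Cut Selection, Approximation Threshold, Halfspace Depth

## 1. Introduction and Literature Review

Benders Decomposition (**BD**), due to Benders (1962), solves a mixed-integer linear program through a master problem that is refined by cuts. Every feasible dual solution of the subproblem yields a valid cut, so one has to decide which cuts to generate.

1.1. **Literature on cut selection.** Magnanti and Wong (1981) select cuts that are not dominated pointwise. Fischetti et al. (2010) use minimal infeasible subsystems. Conforti and Wolsey (2019) and Brandenberg and Stursberg (2021) aim for facets, and Hosseini and Turner (2021) maximize the distance to the iterate.

Glomb et al. (2024) judge a cut by its effect on the search. Their solution candidate set (**SC-set**) consists of the master points that can still match the incumbent once the cut is added, and their goal is to exclude as many points as possible. They compare SC-sets by inclusion. Their optimal line-shifting (**OLS**) cuts exclude as much as possible of one line segment and are, under mild assumptions, minimal in this order. The question of how to minimize the *size* of the SC-set is left open. Volume is an established measure of the strength of cuts and relaxations, see Lee et al. (2018) and Basu et al. (2019), where it is evaluated for specific families.

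1.2. **Known results on halfspaces of small measure.** The question asks for a halfspace of least measure among those described by a convex cone of inequalities. Halfspace depth is a special case, see the survey of Nagy et al. (2019).

For a centrally symmetric body, the floating bodies are convex, a result of Meyer and Reisner (1991) and, independently, Ball. This makes the problem convex below measure $1/2$, see also Lagoa et al. (2005). Symmetry is generally lost once the master problem contains a cut, and convexity already fails for a triangle. The usual remedy is a convex surrogate such as the conditional value-at-risk, see Nemirovski and Shapiro (2006). Together with the inequality of Grünbaum (1960), this surrogate is accurate within a factor of $e$.

For explicitly listed point sets, Amaldi and Kann (1998) discuss approximation factors linear in the dimension. Daskalakis et al. (2014) give an additive scheme for product measures on the cube when the weights range over a simplex. We are not aware of an earlier polynomial-time guarantee for general polytopes whose factor tends to one with the optimal measure, or of an exact threshold.

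1.3. **Contribution and Structure of this Article.** Let $v^*$ be the smallest fraction of the volume of the master polytope that a cut can leave. Definition 3.2 gives an increasing bijection $\rho:[0,1/2]\to[0,1-1/e]$. We prove the following.

1. For fixed $\varepsilon$ and $v^*\le1/2-\varepsilon$, a cut leaving at most $(1+\varepsilon)\rho(v^*)$ can be computed in randomized quasi-polynomial time (Theorem 4.3).
2. It is NP-hard to beat $\rho$ by a constant at any fixed value. It is also NP-hard to distinguish $v^*\le1/2+\varepsilon$ from $v^*\ge1-\varepsilon$ (Theorem 3.5).
3. For $v^*\le1/6$, the factor $(1+\varepsilon)(1+2v^*)$ is attained in randomized time polynomial in the input size and $1/\varepsilon$ (Theorem 4.2).
4. On $\{0,1\}^n$, the number of remaining points can be minimized within a factor of $2n+2$ in deterministic polynomial time (Theorem 5.2).

Thus, unless NP has randomized quasi-polynomial algorithms, $\rho$ is the exact threshold for such algorithms, and the achievable fraction jumps from $1-1/e$ to $1$ at $v^*=1/2$.

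The reason is structural. The optimal cut splits into a cut that an algorithm can find and a remainder that acts like independent Gaussian noise. Recovering this noise is NP-hard, and $\rho$ measures how much it can be worth.

Section 2 states the problem and the results we cite. Section 3 contains the geometry and the hardness proof, and Section 4 the algorithms. Section 5 treats binary master problems, and Section 6 concludes.

## 2. Benders Decomposition and known Tools

2.1. **Benders Decomposition.** Consider
$$\min\{f^Tx+c^Ty \mid Hx+Ay\ge b,\ x\in X,\ y\ge0\},\qquad X\subset\mathbb R^n, \tag{1}$$
with rational data. Each pair $(\pi,\pi_0)\ge0$ with $\pi^TA\le\pi_0c^T$ yields the cut $\pi^T(b-Hx)\le\pi_0\eta$, where $\eta$ estimates the subproblem value. Feasibility cuts are those with $\pi_0=0$.

Fix a rational threshold $\beta$, usually the incumbent value. The SC-set of the cut is $\{x\in X\mid \ell(x)\ge0\}$, where
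$$\ell(x):=\pi_0(\beta-f^Tx)-\pi^T(b-Hx).$$
We identify the cut with $\ell$. These affine functions form a cone $\mathcal L$.

Our algorithms use only that $\mathcal L$ is a linear image of an explicitly given polyhedral cone. Hence separation, linear optimization and convex quadratic minimization over $\mathcal L$ take polynomial time, and so does the recovery of $(\pi,\pi_0)$. Homogeneous side constraints may be added. For example, $\ell(\bar x+\mu(\tilde x-\bar x))\le0$ prescribes a depth $\mu$ between an iterate $\bar x$ and a core point $\tilde x$.

2.2. **The Residual of a Cut.** Let $P\subset\mathbb R^n$ be a full-dimensional polytope given by rational inequalities. One may think of the linear relaxation of $X$, intersected with the conditions $\ell(x)\ge0$ of earlier cuts.

**Definition 2.1** (Residual)**.** *The* residual *of a cut and the optimal residual are*
$$v(\ell):=\frac{\operatorname{vol}\{x\in P\mid\ell(x)\ge0\}}{\operatorname{vol}P},\qquad v^*:=\min_{\ell\in\mathcal L}v(\ell).$$

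The minimum exists because $v$ is invariant under positive scaling and continuous at every $\ell\neq0$.

2.3. **Known Tools.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm.

- **(T1)** Affine images and weak limits of log-concave distributions are log-concave. A nonconstant real log-concave variable $Y$ has a log-concave distribution function and a density bounded by $(\operatorname{Var}Y)^{-1/2}$. It satisfies $\Pr(Y\ge\mathbb EY)\ge1/e$ and $(\mathbb E|Y|^j)^{1/j}\le2j\,\mathbb E|Y|$. See Lovász and Vempala (2007).
- **(T2)** Let $g$ be a log-concave density on $\mathbb R^2$ that is positive near $0$. Then $\omega\mapsto(2\int_0^\infty t\,g(t\omega)\,dt)^{1/2}$ is the radial function of a convex body. See Ball (1988) and, for the nonsymmetric case, Brazitikos et al. (2014, Section 2.5).
- **(T3)** A log-concave vector $x\in\mathbb R^n$ with covariance at most $2I$ satisfies $\operatorname{Var}h(x)\le\gamma\,\mathbb E|\nabla h(x)|^2$ for all smooth $h$, with $1\le\gamma=O(\log 2n)$. See Klartag (2023).
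- **(T4)** Almost uniform sampling from a rational polytope, and estimating its volume within a factor $1+\delta$, take randomized time polynomial in its size and the inverse error. See Dyer et al. (1991).
- **(T5)** For symmetric $n\times n$ matrices $B_r$ and independent standard normal $\Gamma_r$, we have $\Pr(\|\sum_r\Gamma_rB_r\|>s)\le2n\exp(-s^2/(2\|\sum_rB_r^2\|))$. See Tropp (2012).
- **(T6)** For every $\delta>0$ there is an alphabet $\Sigma$ for which the following is NP-hard. Given a loopless graph and a set $R_e\subset\Sigma^2$ for each edge, distinguish whether some labeling of the nodes satisfies all edges, or every labeling satisfies at most a $\delta$-fraction. See Arora et al. (1998) and Raz (1998).

Randomized algorithms succeed with probability at least $2/3$. As usual, we describe sampling and eigenvector computations as exact. The estimates below have enough slack for polynomially many bits to suffice.

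From now on, a random $x$ is uniform on $P$. By (T1), (T4) and Chebyshev's inequality, polynomially many samples yield rational affine coordinates in which
$$|\mathbb Ex|\le\delta,\qquad(1-\delta)I\preceq\operatorname{Cov}x\preceq(1+\delta)I, \tag{2}$$
for any fixed $\delta\in(0,1/2]$.

## 3. Cuts of Minimum Residual

### 3.1. An Introductory Example.

**Example 3.1.** *Let $P=[0,1]^n$, $f=0$ and $\beta=1$, and let the subproblem be*
$$\min\Big\{y\ \Big|\ y\ge2x_1,\ y\ge\tfrac43\sum_ix_i,\ y\ge0\Big\}.$$
*Take the iterate $\bar x=e_1$ and the core point $\tilde x=0$. The cut $\eta\ge2x_1$ is strictly higher than every other cut at all points $te_1$ with $t>0$. It is therefore the classical cut, the Magnanti-Wong cut and the OLS cut, and its SC-set is minimal with respect to inclusion.*

*Its residual is $1/2$. The cut $\eta\ge\frac43\sum_ix_i$ also excludes $\bar x$, and its residual is $(3/4)^n/n!$. The first cut leaves $2^{n-1}$ binary points, while the second leaves one.*

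### 3.2. The Threshold Curve.

Let $W$ be exponential with mean one, with distribution function $F$. Let $G$ be an independent standard normal variable, with distribution function $\Phi$. Put
$$g(u,\sigma):=\Pr(W\le u+\sigma G)=\mathbb EF(u+\sigma G).$$

**Definition 3.2** (Threshold curve)**.** *For $p\in[0,1)$ let*
$$\kappa(p):=\inf_{\sigma\ge0}\ g\Big(\ln\frac1{1-p},\ \sigma\Big),$$
*and let $\kappa(1):=1/2$. The* threshold curve *$\rho$ is the inverse of the restriction of $\kappa$ to $[0,1-1/e]$.*

The next lemma shows that $\rho$ is a well-defined continuous function on $[0,1/2]$. The choice $\sigma=0$ gives $\kappa(p)\le p$, so $\rho(v)\ge v$.

**Lemma 3.3.** *The function $\kappa$ is continuous. It increases strictly from $0$ to $1/2$ on $[0,1-1/e]$ and equals $1/2$ afterward.*

*Proof.* Write $u=\ln\frac1{1-p}$. Since $F$ is nondecreasing and $1$-Lipschitz, so is $\inf_\sigma g(u,\sigma)$ as a function of $u$.

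For $\sigma>0$ we have $g(u,\sigma)=\mathbb E\,\Phi((u-W)/\sigma)$. By dominated convergence, $\sigma\,(g(u,\sigma)-1/2)\to(u-1)/\sqrt{2\pi}$ as $\sigma\to\infty$. Hence the infimum is at most $1/2$. For $u<1$ it is smaller than $1/2$ and attained. As $g$ increases strictly in $u\ge0$, the infimum increases strictly on $[0,1)$.

It remains to show that $g(1,\sigma)\ge1/2$ for $\sigma>0$. The function $z\mapsto\Phi(z/\sigma)-1/2$ is odd, bounded, and increasing and concave for $z\ge0$. It is thus a nonnegative mixture of the functions $\chi_a(z)=\max\{-a,\min\{z,a\}\}$, $a>0$. We have
$$\mathbb E\chi_a(1-W)=\mathbb E(W-1-a)_+-\mathbb E(1-a-W)_+.$$
This equals $e^{-1-a}$ for $a\ge1$ and $a-\frac2e\sinh a$ for $a<1$. Both expressions are nonnegative. ∎

The function $\kappa$ bounds how much Gaussian noise can lower a tail probability.

**Lemma 3.4.** *Let $T$ be nonconstant, log-concave and independent of $G$. Then, for all $t\in\mathbb R$ and $\sigma\ge0$,*
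$$\Pr(T+\sigma G\ge t)\ge\kappa(\Pr(T\ge t)).$$

*Proof.* Let $p=\Pr(T\ge t)$. The cases $p=0$ and $p=1$ are immediate. Otherwise write $1-p=e^{-u}$.

The function $Q(z)=\Pr(T<t-z)$ is log-concave, nonincreasing and positive near $0$. A tangent to $\ln Q$ at $0$ gives $\lambda\ge0$ with $Q(z)\le e^{-u-\lambda z}$ for all $z$. Since also $Q\le1$, we get $1-Q(z)\ge F(u+\lambda z)$. Therefore
$$\Pr(T+\sigma G\ge t)=\mathbb E[1-Q(\sigma G)]\ge g(u,\lambda\sigma)\ge\kappa(p).\qquad∎$$

### 3.3. Hardness beyond the Curve.

The reduction below hides the variance of the noise in a norm maximization problem. The hardness of norm maximization is known, see Brieden (2002). We derive the version we need from (T6).

**Theorem 3.5.** *For all fixed $p\in(0,1)$ and $\varepsilon>0$, it is NP-hard to distinguish $v^*\le\kappa(p)+\varepsilon$ from $v^*\ge p-\varepsilon$. This holds even if the subproblem is always feasible and $P$ is the product of a cube and a simplex of constant dimension.*

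*Proof.* Choose rational $u,\sigma>0$ with $F(u)\ge p-\varepsilon/4$ and $g(u,\sigma)\le\kappa(p)+\varepsilon/4$. If $\xi$ is uniform on $\Delta=\{\xi\in\mathbb R^d_{\ge0}\mid\sum_i\xi_i\le d\}$, then $\Pr(\xi_1>w)=(1-w/d)_+^d$ for $w\ge0$. Fix $d$ so large that the distribution function of $\xi_1$ differs from $F$ by at most $\varepsilon/4$.

Take an instance of (T6) with $\delta=\varepsilon^2/(16(\sigma^2+1))$ and $M$ edges. By taking disjoint copies, we may assume that $M$ is large. Let $J=\{(e,a,a')\mid(a,a')\in R_e\}$. The master variables are $x=(\xi,z)\in P:=\Delta\times[-1,1]^J$, with $f^Tx=\xi_1$ and $\beta=u$.

Choose $A$ and $c$ such that the dual polyhedron consists of all $\pi=(\phi,\lambda)\ge0$ with
$$\phi_{e,a,a'}\le\lambda_{i,a},\qquad\phi_{e,a,a'}\le\lambda_{i',a'}\quad(e=ii'),\qquad\sum_a\lambda_{i,a}\le1 .$$
Let $b=0$, and choose $H$ such that $\pi^THx=\tau\,\phi^Tz$. Here $\tau$ is rational with $|\tau^2M/3-\sigma^2|\le1/M$.

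The dual polyhedron is bounded, so the subproblem is always feasible. Up to scaling, the nonzero cuts are $\ell(x)=u-\xi_1+\tau\phi^Tz$, and
$$\big|v(\ell)-\mathbb EF(u+\tau\phi^Tz)\big|\le\varepsilon/4. \tag{3}$$

Suppose that a labeling satisfies all edges. Its incidence vectors give a feasible $\pi$ in which $\phi$ has $M$ ones and is zero otherwise. By the central limit theorem, $\tau\phi^Tz$ tends to $\sigma G$ in distribution as $M\to\infty$. For large $M$, inequality (3) yields $v^*\le\kappa(p)+\varepsilon$.

Suppose instead that every labeling satisfies at most $\delta M$ edges, and let $\pi$ be feasible. Label the nodes independently, giving node $i$ the label $a$ with probability at least $\lambda_{i,a}$. The expected number of satisfied edges is at least $\sum_J\lambda_{i,a}\lambda_{i',a'}\ge|\phi|^2$. Thus $|\phi|^2\le\delta M$, and
$$\mathbb E|\tau\phi^Tz|\le\sqrt{\tau^2\delta M/3}\le\varepsilon/4 .$$
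Since $F$ is $1$-Lipschitz, (3) gives $v(\ell)\ge F(u)-\varepsilon/2\ge p-\varepsilon$. ∎

*Remark.* Fix $v\in(0,1/2)$ and a small $\varepsilon>0$, and let $p=\rho(v)-\varepsilon/3$. Then $\kappa(p)<v$, so it is NP-hard to distinguish $v^*\le v$ from $v^*\ge\rho(v)-\varepsilon/2$. Residuals can be estimated by sampling. Hence finding a cut of residual at most $\rho(v)-\varepsilon$ under the promise $v^*\le v$ is NP-hard under randomized reductions. Taking $p$ close to one gives the gap between $1/2+\varepsilon$ and $1-\varepsilon$.

### 3.4. Barycenters of Sections.

For small residuals, we need to learn from a poor cut a point that every much better cut excludes. The barycenter of the section $P\cap\{\ell=0\}$ is such a point.

**Theorem 3.6.** *Let $\ell$ and $m$ be affine functions with $p:=v(\ell)\in(0,1)$. Let $I_+$ and $I_-$ be the averages of the positive and the negative part of $m$ over $P\cap\{\ell=0\}$. Then*
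$$v(m)\ge p(1-p)\min\{1,\ I_+/I_-\},$$
*where the minimum is read as $1$ if $I_-=0$. In particular, every halfspace that contains the barycenter of the section contains at least the fraction $p(1-p)$ of $P$.*

*Proof.* Let $q=1-p$. If $I_-=0$, then the convex set $P\cap\{m<0\}$ misses the section and lies on one side of it. Hence $v(m)\ge\min\{p,q\}\ge pq$. If $I_+=0<I_-$, there is nothing to prove.

Now let $I_+,I_->0$. Then $(m(x),\ell(x))$ has a log-concave density on $\mathbb R^2$ that is positive near $0$. Let $B$ be the convex body from (T2). In polar coordinates, the area of $B$ in any cone with apex $0$ equals the probability of that cone. So $B$ has area $p$ above the horizontal axis, area $q$ below it, and area $v(m)$ to the right of the vertical axis.

The squared radii of $B$ in the directions $(\pm1,0)$ are proportional to $I_\pm$. After an area-preserving scaling of the axes, $B$ meets the horizontal axis in $[-r,1]$, where $r^2=I_-/I_+$. Let it meet the vertical axis in $[-a',a]$.

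The body contains the triangle with vertices $(0,0),(1,0),(0,a)$ and the one with vertices $(0,0),(1,0),(0,-a')$. Its two right quadrants therefore have areas $a/2+\alpha$ and $a'/2+\alpha'$ with $\alpha,\alpha'\ge0$. Thus
$$v(m)=\frac{a+a'}2+\alpha+\alpha'.$$

A supporting line at $(-r,0)$ gives $s\in\mathbb R$ with $w_1\ge-r-sw_2$ on $B$. If $w\in B$ and $w_1\le0$, then the segment from $w$ to $(1,0)$ crosses the vertical axis inside $B$. Hence $-a'(1-w_1)\le w_2\le a(1-w_1)$.

The upper left quadrant of $B$ and the upper triangle have total area $p':=p-\alpha$. By the preceding inequalities, they lie in
$$\{w\mid w_2\ge0,\ -r-sw_2\le w_1\le1-w_2/a\}.$$
Put $K=(1+r)^2/2$. If $1/a>s$, this region is a triangle of area $K/(1/a-s)$. In every case, $K/p'\ge1/a-s$. The same argument below the axis gives $K/q'\ge1/a'+s$ for $q':=q-\alpha'$. Adding these inequalities, we obtain
$$K\Big(\frac1{p'}+\frac1{q'}\Big)\ge\frac1a+\frac1{a'}\ge\frac4{a+a'}.$$

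Both partial derivatives of $(p,q)\mapsto pq/(p+q)$ lie in $[0,1]$, and $p+q=1$. Consequently,
$$pq\le\frac{p'q'}{p'+q'}+\alpha+\alpha'\le\Big(\frac{1+r}2\Big)^2\,\frac{a+a'}2+\alpha+\alpha'\le\max\{1,r^2\}\,v(m).\qquad∎$$

*Remark.* The bound $p(1-p)$ is sharp for every $p$. In the triangle with vertices $0,e_1,e_2$, the chord from $0$ to $(p,1-p)$ splits the area in the ratio $p:(1-p)$. The line through $pe_1$ and $(1-p)e_2$ contains the midpoint of this chord and cuts off the fraction $p(1-p)$.

### 3.5. Non-Gaussian Directions.

To reach the curve $\rho$, we show that the non-Gaussian part of an unknown cut can be guessed. Let $\Lambda(\lambda)=\ln\mathbb Ee^{\lambda^Tx}$, and let the symmetric tensor $C_j$ be its $j$-th derivative at $0$. Then $C_j(w_1,\dots,w_j)$ is the joint cumulant of $w_1^Tx,\dots,w_j^Tx$.

The first lemma iterates the Poincaré inequality, a standard device used, e.g., by Götze and Sambale (2019).

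**Lemma 3.7.** *Assume (2), and let $\gamma$ be as in (T3). For $j\ge2$ and $|w|\le1$,*
$$\|C_j(w,\cdot,\dots,\cdot)\|_F\le(j-1)!\,\gamma^{j/2}.$$

*Proof.* Let $i=j-1$ and $B=C_j(w,\cdot,\dots,\cdot)$. Let $A_i(x)$ be the $i$-th derivative of $e^{\lambda^Tx-\Lambda(\lambda)}$ with respect to $\lambda$ at $0$, and put $h(x)=\langle B,A_i(x)\rangle$.

The $l$-th derivative of $e^{\lambda^Tx-\Lambda(\lambda)}$ with respect to $x$ is $\lambda^{\otimes l}e^{\lambda^Tx-\Lambda(\lambda)}$, and its mean is $\lambda^{\otimes l}$. Hence all partial derivatives of $h$ of order $0\le l<i$ have mean zero, and $\nabla^ih=i!\,B$. Applying (T3) $i$ times gives $\mathbb Eh^2\le\gamma^i(i!)^2\|B\|_F^2$.

Differentiating the identity $\mathbb E[(w^Tx)e^{\lambda^Tx-\Lambda(\lambda)}]=w^T\nabla\Lambda(\lambda)$ $i$ times at $0$ gives $B=\mathbb E[(w^Tx)A_i(x)]$. Therefore
$$\|B\|_F^2=\operatorname{Cov}(w^Tx,h(x))\le\sqrt\gamma\cdot\gamma^{i/2}\,i!\,\|B\|_F.\qquad∎$$

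The second lemma adapts the random contractions that are used in tensor decomposition, see Ma et al. (2016).

**Lemma 3.8.** *Let $j\ge3$ and $0<\delta\le1\le L$. Let $C$ be a symmetric $j$-tensor with $\|C(w,\cdot,\dots,\cdot)\|_F\le L$ whenever $|w|\le1$. In time polynomial in the size of $C$, one can draw a random unit vector $h$ with the following property. If $\zeta,w_2,\dots,w_j$ lie in the unit ball and $|C(\zeta,w_2,\dots,w_j)|\ge\delta$, then*
$$\Pr\Big(|h^T\zeta|\ge\frac{\delta^2}{16L^2}\Big)\ge(2n)^{-O(L^2/\delta^2)}.$$

*Proof.* Let $s=L\sqrt{2\ln4n}$. Draw a standard Gaussian $\Gamma\in(\mathbb R^n)^{\otimes(j-2)}$ and form the symmetric matrix $N=C(\cdot,\cdot,\Gamma)=\sum_r\Gamma_rB_r$. Compute an orthonormal eigenbasis of $N$. Choose $h$ uniformly among the $d$ basis vectors whose eigenvalue exceeds $2s$ in absolute value, and arbitrarily if $d=0$.

For a unit vector $w$, we have $w^T(\sum_rB_r^2)w=\|C(w,\cdot,\dots,\cdot)\|_F^2\le L^2$. So (T5) gives $\Pr(\|N\|\le s)\ge1/2$.

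Put $\Gamma_0=w_3\otimes\dots\otimes w_j$, $B=C(\cdot,\cdot,\Gamma_0)$ and $t=8s/\delta$. Then $\|B\|_F\le L$ and $|B\zeta|\ge\delta$. Consider the event $\|N-tB\|\le s$. It would have probability at least $1/2$ if the mean of $\Gamma$ were $t\Gamma_0$. The likelihood ratio of this shift has second moment at most $e^{t^2}$. By the Cauchy-Schwarz inequality, the event has probability at least $e^{-t^2}/4$.

On this event, $tB$ has at least $d$ singular values larger than $s$, by Weyl's inequality. Hence $d\le t^2L^2/s^2=64L^2/\delta^2$. If $\Pi$ projects onto the span of the $d$ eigenvectors, then
$$7s\le|N\zeta|\le(tL+s)\,|\Pi\zeta|+2s,$$
so $|\Pi\zeta|\ge\delta/(2L)$. One of the $d$ eigenvectors thus satisfies $|h^T\zeta|\ge|\Pi\zeta|/\sqrt d\ge\delta^2/(16L^2)$. It is chosen with probability $1/d$. ∎

The third lemma is a stable form of Lemma 3.4.

**Lemma 3.9.** *For every $\varepsilon>0$ there are $k\ge3$ and $\delta\in(0,1/2]$ with the following property. Let $(T,Z)$ be a log-concave vector such that*

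*i) $|\mathbb ET|,|\mathbb EZ|\le\delta$, $\operatorname{Var}T,\operatorname{Var}Z\le2$, and $\operatorname{Var}(T+Z)\ge1/2$,*

*ii) apart from $\operatorname{Var}Z$, every joint cumulant of order $2,\dots,k$ that involves $Z$ is at most $2\delta$ in absolute value.*

*If $v:=\Pr(T+Z\ge t^*)\in[\varepsilon,1/2-\varepsilon]$ and $|t-t^*|\le\delta$, then $\Pr(T\ge t)\le\rho(v)+\varepsilon^2$.*

*Proof.* Otherwise there is a sequence of counterexamples with $k\to\infty$ and $\delta\to0$. By Chebyshev's inequality, the distributions are tight and the numbers $t^*$ are bounded. Pass to a subsequence along which $(T,Z)\to(T_\infty,Z_\infty)$ in distribution and $t,t^*\to t_\infty$.

By (T1), all moments converge, and the limit is log-concave with a moment generating function near $0$. By i) and ii), its cumulant generating function has the form $\Lambda_1(\lambda_1)+\sigma^2\lambda_2^2/2$. Thus $Z_\infty=\sigma G$ is independent of the centered variable $T_\infty$. The sum $T_\infty+\sigma G$ is nonconstant and log-concave, so
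$$v\to v_\infty:=\Pr(T_\infty+\sigma G\ge t_\infty)<1/2 .$$

If $T_\infty$ is nonconstant, then $\Pr(T\ge t)\to p:=\Pr(T_\infty\ge t_\infty)$. Lemma 3.4 gives $\kappa(p)\le v_\infty$, and Lemma 3.3 gives $p\le\rho(v_\infty)$. If $T_\infty=0$, then $v_\infty<1/2$ forces $t_\infty>0$, and $\Pr(T\ge t)\to0$. Since $\rho$ is continuous, both cases contradict $\Pr(T\ge t)>\rho(v)+\varepsilon^2$. ∎

## 4. The algorithmic framework.

### 4.1. Small Residuals.

We use the ellipsoid method to search for a fixed unknown cut.

**Lemma 4.1.** *Let $w^\circ$ be an unknown rational vector with a known bound on its encoding length. Suppose that a polynomial-time procedure answers each query $w$ with a rational vector $h$. In polynomial time, one can generate queries such that at least one of them has $h^Tw\le h^Tw^\circ$.*

*Proof.* Run the nonemptiness algorithm of Grötschel et al. (1988, Section 6.4) for the polyhedron $\{w^\circ\}$, with the procedure as separation oracle. Stop at its time bound, and make its output the last query. If all earlier answers satisfy $h^Tw>h^Tw^\circ$, then they are correct oracle answers. In that case the output is $w^\circ$, which satisfies the claim. ∎

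The oracle in the next theorem returns an average of samples, as in Bertsimas and Vempala (2004). Here the samples come from the hyperplane of the queried cut.

**Theorem 4.2.** *Let $\varepsilon\in(0,1]$ and $v^*\le1/6$. A cut $\ell\in\mathcal L$ with*
$$v(\ell)\le(1+\varepsilon)(1+2v^*)\,v^*$$
*can be computed in randomized time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Let $\varepsilon'=\varepsilon/12$.

*Normalization.* Establish (2) with $\delta=1/100$. For $\theta\ne0$, the density of $\theta^Tx$ is at most $\sqrt2/|\theta|$. Hence (T1) gives
$$\Pr(\theta^Tx\ge0)\ge1/e-\sqrt2/100>1/3. \tag{4}$$
In particular, $0$ is interior to $P$.

Write $v(\theta)$ for the residual of $\theta^Tx-1$. By (4) for $-\theta$, we always have $v(\theta)\le2/3$. Also by (4), an optimal cut is negative at $0$, so it can be scaled to $\theta^{*T}x-1$. If $\theta^*\neq0$, then $1/6\le\Pr(0\le\theta^{*T}x<1)\le\sqrt2/|\theta^*|$. Thus $\theta^*$ lies in the polytope
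$$\Theta:=\{\theta\in[-9,9]^n\mid\theta^Tx-1\in\mathcal L\}.$$

*A near-optimal cut of polynomial size.* By duality, $\lambda:=\min_{\theta\in\Theta}\max_{x\in P}\theta^Tx$ is the value of a linear program. If $\lambda\le1$, a minimizer has residual zero and we return it.

Otherwise let $D=\max_{x\in P}\|x\|_1$. Shrink $P$ by the factor $(\lambda-1)/(18D)$ toward a maximizer of $\theta^{*T}x$. The result lies in $\{\theta^{*T}x\ge1\}$, so $\log(1/v^*)$ is polynomially bounded.

If $\|\theta-\theta^*\|_\infty\le a/D$, then $(1+a)^{-1}(P\cap\{\theta^{*T}x<1\})\subset P\cap\{\theta^Tx<1\}$. This gives $v(\theta)\le v^*+na$. Write $\theta^*$ as a convex combination of at most $n+1$ vertices of $\Theta$ and round the weights. We obtain $\theta^\circ\in\Theta$ of polynomial encoding length with $v(\theta^\circ)\le(1+\varepsilon')v^*$.

*The search.* Apply Lemma 4.1 with $w^\circ=\theta^\circ$. Answer a query $\theta\notin\Theta$ by separating it strictly from $\Theta$. For $\theta\in\Theta$, we have $p:=v(\theta)\in(0,2/3]$. Answer with the average $h$ of $N$ uniform samples from $P\cap\{\theta^Tx=1\}$.

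Let $m(x)=\theta^{\circ T}x-1$, so that $h^T\theta^\circ-h^T\theta=m(h)$. Suppose that $p(1-p)>(1+\varepsilon')v(\theta^\circ)$. Theorem 3.6 then gives $I_->0$ and $I_+\le I_-/(1+\varepsilon')$. On the section, $m$ therefore has mean
$$I_+-I_-\le-\frac{\varepsilon'}3(I_++I_-),$$
while its standard deviation is at most $4(I_++I_-)$ by (T1). Chebyshev's inequality yields $\Pr(m(h)\ge0)\le144/(\varepsilon'^2N)$.

For polynomially large $N$, with high probability all such queries are strictly separated from $\theta^\circ$. By Lemma 4.1, some query $\theta\in\Theta$ then satisfies
$$p(1-p)\le w:=(1+\varepsilon')^2v^*\le1/5.$$
The concave function $p(1-p)$ exceeds $w$ at $p=w+2w^2$ and at $p=2/3$. Hence
$$p\le w+2w^2\le(1+\varepsilon')^4(1+2v^*)v^*.$$

Estimate the residuals of all queries in $\Theta$ within a factor $1+\varepsilon'$ by (T4), and return the best. The claim follows from $(1+\varepsilon')^6\le1+\varepsilon$. ∎

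*Remark.* For $\mathcal L=\{\ell\mid\ell(x_0)\ge0\}$, the number $v^*$ is the halfspace depth of $x_0$ in $P$. Theorem 4.2 therefore also approximates depths of at most $1/6$ within the stated factor.

### 4.2. Reaching the Threshold Curve.

Algorithm 1 guesses linear measurements of an optimal cut. It always selects the shortest cut that is consistent with the guesses. Its analysis is an energy increment argument, as in weak regularity lemmas, see Frieze and Kannan (1999).

---
**Algorithm 1** One trial

**Input** $P$, $\mathcal L$, an accuracy $\varepsilon'$, and the numbers $k,\delta$ from Lemma 3.9 for $\varepsilon'$. Coordinates satisfying (2), and symmetric tensors $\hat C_j$ with $\|\hat C_j-C_j\|_F\le\delta$ for $3\le j\le k$.

**Output** A list of cuts.

1. Set $L=k!\,\gamma^{k/2}+1$ and $\alpha=\delta^2/(16L^2)$.
2. Draw $t$ uniformly from the multiples of $\delta$ with $|t|\le2+\sqrt{2/\varepsilon'}$.
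3. Set $\Theta_0=\{\theta\mid\theta^Tx-t'\in\mathcal L\text{ for some }t'\ge t\}$.
4. For $i=0,\dots,\lfloor4/\alpha^2\rfloor$, as long as $\Theta_i\neq\emptyset$:
   - Compute the point $\theta_i$ of minimum norm in $\Theta_i$. Record a cut $\theta_i^Tx-t'\in\mathcal L$ with $t'\ge t$.
   - Draw $j\in\{2,\dots,k\}$ uniformly. If $j=2$, let $h=\theta_i/|\theta_i|$, or any unit vector if $\theta_i=0$. Otherwise draw $h$ from Lemma 3.8 for $\hat C_j$.
   - Draw $a$ uniformly from the multiples of $\alpha/4$ in $[-1,1]$.
   - Set $\Theta_{i+1}=\{\theta\in\Theta_i\mid|h^T\theta-a|\le\alpha/4\}$.
---

**Theorem 4.3.** *For every fixed $\varepsilon\in(0,1/2)$ there is a randomized algorithm that, if $v^*\le1/2-\varepsilon$, computes a cut $\ell\in\mathcal L$ with*
$$v(\ell)\le(1+\varepsilon)\,\rho(v^*).$$
*Its running time is a polynomial in the input size times $\exp((\log2n)^{O_\varepsilon(1)})$. It is polynomial on every class of polytopes for which (T3) holds, in the coordinates (2), with a constant $\gamma$.*

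*Proof.* Let $\varepsilon'=\varepsilon/10$. We run the algorithm of Theorem 4.2 with accuracy $\varepsilon'$, as well as repeated trials of Algorithm 1. If $v^*\le\varepsilon'$, the former gives a cut of residual at most $(1+\varepsilon')(1+2\varepsilon')\rho(v^*)$. Assume from now on that $v^*>\varepsilon'$.

The entries of $C_j$ are fixed polynomials in moments of $x$ of order at most $k$. By (T1) and (T4), the tensors $\hat C_j$ can thus be computed from $n^{O(k)}$ samples. By Lemma 3.7, they satisfy the hypothesis of Lemma 3.8.

Scale an optimal cut to $\theta^{*T}x-t^*$ with $|\theta^*|=1$. Chebyshev's inequality gives $|t^*|\le1+\sqrt{2/\varepsilon'}$. With a probability that depends only on $\varepsilon$, the trial draws $t\in[t^*-\delta,t^*]$. Then $\theta^*\in\Theta_0$.

As $\theta_i$ has minimum norm in a convex set, we have
$$|\theta|^2\ge|\theta_i|^2+|\theta-\theta_i|^2\quad\text{for all }\theta\in\Theta_i. \tag{5}$$
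If $\theta^*\in\Theta_i$, both $\theta_i$ and $\zeta:=\theta^*-\theta_i$ therefore lie in the unit ball. In this case, call $\theta_i$ *settled* if $|\theta_i^T\zeta|<\delta$ and $|\hat C_j(\zeta,w_2,\dots,w_j)|<\delta$ for all $3\le j\le k$ and all $w_2,\dots,w_j$ in the unit ball.

*A settled point gives a good cut.* Put $T=\theta_i^Tx$ and $Z=\zeta^Tx$. Condition i) of Lemma 3.9 follows from (2). So does $|\operatorname{Cov}(T,Z)|\le|\theta_i^T\zeta|+\delta\le2\delta$. Every cumulant of order $3,\dots,k$ that involves $Z$ has the form $C_j(\zeta,w_2,\dots,w_j)$ with $w_2,\dots,w_j\in\{\theta_i,\zeta\}$. It is thus at most $2\delta$ in absolute value. By Lemma 3.9, the recorded cut has residual at most
$$\Pr(T\ge t)\le\rho(v^*)+\varepsilon'^2\le(1+\varepsilon')\rho(v^*).$$

*A settled point is found often enough.* Suppose that $\theta^*\in\Theta_i$ and that $\theta_i$ is not settled. If $|\theta_i^T\zeta|\ge\delta$, the choice $j=2$ gives $|h^T\zeta|\ge\delta\ge\alpha$. Otherwise Lemma 3.8 applies for some $j\ge3$. Conditional on the past, the event
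$$|h^T\zeta|\ge\alpha\quad\text{and}\quad|h^T\theta^*-a|\le\alpha/4$$
therefore has probability at least $(2n)^{-O(L^2/\delta^2)}$.

On this event, $\theta^*\in\Theta_{i+1}$ and $|h^T(\theta_{i+1}-\theta^*)|\le\alpha/2$. Hence $|\theta_{i+1}-\theta_i|\ge\alpha/2$, and (5) gives
$$1\ge|\theta_{i+1}|^2\ge|\theta_i|^2+\alpha^2/4 .$$
This cannot happen in all $\lfloor4/\alpha^2\rfloor+1$ iterations. A trial thus records a settled point with probability at least $(2n)^{-O_\varepsilon(L^6)}$.

So $(2n)^{O_\varepsilon(\gamma^{3k})}$ trials suffice, and (T3) gives the stated running times. Finally, we estimate the residuals of all cuts found within a factor $1+\varepsilon'$ and return the best. The claim follows from $(1+\varepsilon')^3(1+2\varepsilon')\le1+\varepsilon$. ∎

*Remark.* The Poincaré inequality tensorizes, so $\gamma$ is constant for the polytopes of Theorem 3.5. On these instances, $\rho$ separates randomized polynomial time from NP-hardness. A dimension-free bound on $\gamma$, as conjectured by Kannan et al. (1995), gives the same for all polytopes.

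## 5. Binary Master Problems

Let $X=\{0,1\}^n$. We now count points instead of measuring volume. Put
$$N(\ell):=|\{x\in X\mid\ell(x)\ge0\}|,\qquad N^*:=\min_{\ell\in\mathcal L}N(\ell).$$
The following lemma takes the place of Theorem 3.6.

**Lemma 5.1.** *Let $D\subset\{0,1\}^n$ be nonempty with barycenter $z$, and let $\delta=1/(10n^2)$. Let $\hat z\in[0,1]^n$ satisfy $\hat z_i\ge(1-\delta)z_i$ and $1-\hat z_i\ge(1-\delta)(1-z_i)$ for all $i$. Then every affine function $m$ with $m(\hat z)\ge0$ satisfies*
$$|D|\le(2n+\tfrac32)\,N(m).$$

*Proof.* The hypotheses are invariant under complementing variables. We may thus assume that $m(x)=t-w^Tx$ with $w\ge0$. Then $t\ge(1-\delta)w^Tz$. Let $U=\{x\in X\mid w^Tx\le t\}$. If $t=0$, then $D\subset U$ and we are done. Let $t>0$.

Let $U'$ consist of $U$ and its neighbors in the cube, so that $|U'|\le(n+1)|U|$. If $x\notin U'$, then removing its heaviest item leaves a weight above $t$. Hence $w^Tx>t(1+1/n)$. For all $x\in X$, it follows that
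$$w^Tx\ge t\Big(1+\frac1n-\frac1n\mathbf 1_{U'}(x)-\mathbf 1_U(x)\Big).$$
Average over $D$ and use $w^Tz\le t/(1-\delta)$. This yields
$$(2n+1)\frac{|U|}{|D|}\ge1-\frac{n\delta}{1-\delta}\ge1-\frac1{9n},$$
which implies the claim. ∎

**Theorem 5.2.** *For $X=\{0,1\}^n$, a cut $\ell\in\mathcal L$ with $N(\ell)\le(2n+2)N^*$ can be computed in deterministic polynomial time. No constant factor can be achieved in polynomial time unless P = NP.*

*Proof.* Consider the conditions $\ell\in\mathcal L$ and $\ell(x)\le-1$ for all $x\in X$ that a fixed optimal cut excludes. They define a nonempty polyhedron whose inequalities each have polynomial size. Hence there is an optimal cut $\ell^\circ$ of polynomial encoding length. We apply Lemma 4.1 to its coefficient vector.

A query $\ell\notin\mathcal L$ is strictly separated from $\mathcal L$. For $\ell\in\mathcal L$, let $D$ be its SC-set. If $D$ is empty, we return $\ell$. Otherwise complement variables so that $\ell$ is nonincreasing in each of them.

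The barycenter $z$ of $D$ has coordinates $|\{x\in D\mid x_i=1\}|/|D|$. These are ratios of numbers of knapsack solutions. Such numbers admit a deterministic fully polynomial approximation scheme, see Gopalan et al. (2011). We can thus compute $\hat z$ with $(1-\delta)z\le\hat z\le z$. It satisfies the hypotheses of Lemma 5.1, and $\ell(\hat z)\ge\ell(z)\ge0$. We answer the query with the functional that evaluates a cut at $\hat z$.

By Lemma 4.1, some query $\ell\in\mathcal L$ has $\ell^\circ(\hat z)\ge\ell(\hat z)\ge0$. Lemma 5.1 gives $N(\ell)\le(2n+\frac32)N^*$. Counting the SC-sets of all queries in $\mathcal L$ with relative error $1/(100n)$ and returning the best gives the factor $2n+2$.

For the hardness, take a hitting set instance on $\{1,\dots,n\}$ in which every element belongs to some set $S$. Let $f=(2,\dots,2)^T$, $\beta=3$, $b=0$ and $H=-I$. Let the dual polyhedron be
$$\Big\{\pi\ge0\ \Big|\ \sum_{i\in S}\pi_i\le|S|\text{ for all }S\Big\}.$$
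It is bounded, so up to scaling the nonzero cuts are $3-\sum_i(2+\pi_i)x_i$. Such a cut leaves the origin and the unit vectors $e_i$ with $\pi_i\le1$. These indices form a hitting set.

Conversely, every hitting set arises in this way: set $\pi_i=0$ on it and $\pi_i=1+1/n$ elsewhere. So $N^*-1$ is the minimum size of a hitting set. This number cannot be approximated within a constant factor unless P = NP, see Dinur and Steurer (2014). ∎

*Remark.* If $X$ is described by arbitrary further linear constraints, then deciding whether $N^*=0$ includes deciding whether $X$ is empty. For such master problems, Section 4 applies to the linear relaxation.

## 6. Summary and Outlook

We studied the selection of a Benders cut with the smallest solution candidate set. For the volume in a polytope, the curve $\rho$ separates what can be achieved in randomized quasi-polynomial time from what is NP-hard. If a cut with a very small residual exists, an almost optimal one can be found in randomized polynomial time. On the binary cube, the number of remaining points, which may be as large as $2^n$, can be minimized within a factor linear in $n$.

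These results concern the selection of a single cut. They do not bound the number of iterations of BD, and we have not tested the algorithms computationally. The constants in Theorem 4.3 come from a compactness argument and are not explicit. In Theorem 5.2, a gap remains between the approximation factor and the hardness result.

For applications, Theorem 3.6 appears to be the most promising part. It suggests moving the point of separation to a sampled barycenter of the hyperplane of the previous cut. Whether a few such corrections improve on OLS cuts in practice is a question for computational work.
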